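# The price of two-step optimization for multi-armed bandit processes with multiple active actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A resource can be shared among controlled projects by first fixing an operational plan for each project and then allocating the capacity. We study what this separation costs when the plans are chosen well. Rewards are discounted and may have either sign, and there are no waiting costs. Projects are independent, are frozen while they wait, and may perish at project-specific constant rates. If every active action uses one of $C$ resource units, fixed plans and a new index rule earn at least the fraction $1-C^Ce^{-C}/C!$ of the time-indexed relaxation, up to an arbitrarily small error. For every $C$, no policy can guarantee a larger fraction of this bound. If projects are tested with $c_T$ units and terminated by an intervention with $c_I$ units, the worst-case ratio of the best two-step value to the optimal value tends to $\min\{1,c_T/c_I\}$ as $C\to\infty$. For $c_T\ge c_I$, the worst-case relative loss is asymptotic to $\sqrt{c_T/(2\pi C)}$. The worst case ranges over all rewards, and our examples for $c_T<c_I$ have test costs exponential in $C$.

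Keywords: Multi-armed bandit processes; Bandit superprocesses; Index rules; Commitment gap; Scheduling

## 1 Introduction

In a multi-armed bandit (MAB) process, independent projects compete for a resource that is renewed in every period. The Gittins index rule is optimal if waiting projects are frozen, one project is served at a time, and there is only one way of serving it. In maintenance or patient scheduling, however, several projects are served at once. They can also be served in different modes, such as a test or an intervention, which need different amounts of the resource. The best mode for one project then depends on the states of all the others.

Sieb (2012) breaks this dependence by optimizing in two steps. An operational plan determines from a project's own state which action it should receive, and an index rule decides which projects receive their planned action. He studies the monotonicity of this rule for stable projects, which do not change while they wait unless they perish. How much reward the separation gives up is left open.

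In this paper, we address that question for stable projects without waiting costs. Sieb computes each plan as if capacity were free. Our plans are coordinated by prices before the process starts, and our index differs from his. Once the process runs, each plan sees only its own project.

Our first result holds for any number of active actions. If each of them uses one of $C$ resource units, two-step optimization earns at least the fraction

$$1-\frac{C^Ce^{-C}}{C!}$$

of the relaxation in which each period's capacity constraint holds in expectation. This fraction is about $0.632$ for $C=1$, $0.875$ for $C=10$ and $0.960$ for $C=100$. It does not depend on the number of projects, their states, the discount factor, the rates at which projects perish, or the size and sign of the rewards. It is also the exact worst-case ratio of the optimal value to the relaxation. We extend the guarantee to state- and action-dependent consumption.

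Our second result concerns Sieb's model, in which a test uses $c_T$ units and a final intervention uses $c_I$ units. The condition $c_T\ge c_I$ appears there as a hypothesis for monotonicity. We show that it decides whether two-step optimization is asymptotically optimal, uniformly over all instances. If it holds, the worst-case relative loss against the optimal policy is $(1+o(1))\sqrt{c_T/(2\pi C)}$. If it fails, that loss tends to $1-c_T/c_I$. In our examples tests change the stage of a project, as the model allows, and in the second case their cost grows exponentially with $C$.

The main difficulty is that delays propagate. A project that has paid for its tests may be very costly to interrupt, while the projects waiting behind it may perish. We cut a solution of a penalized relaxation into uninterrupted sessions and show that its resource prices fall over time. We then construct an index for which the reward is an integral of workloads, one for each level of the index. At every level, the allocation rule either keeps up with the planned workload or nearly exhausts the capacity.

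**Outline.** Section 2 reviews earlier work, and section 3 defines the model. In section 4, we construct the plans and the index rule. Section 5 proves the guarantee and the matching upper bounds.

**Notation.** Increasing and decreasing are meant in the weak sense. We write $x^+=\max\{x,0\}$ and $\beta^\infty=0$. By $\Pi_m$ we denote a Poisson random variable with mean $m$.

## 2 Related Literature

Our work draws on the theory of MAB processes and on recent results about commitment in selection problems.

**Multi-armed bandit processes**

Gittins et al. (2011) present the classical theory. For projects with several active actions, called superprocesses, Whittle (1980) and Glazebrook (1982) study a condition under which fixed plans lose nothing on a single server. Whittle (1988) and Glazebrook and Minty (2009) propose index heuristics for several servers and for general resource requirements. Asymptotic optimality with many projects is studied by Weber and Weiss (1990) and, through time-indexed relaxations, by Brown and Smith (2020) and Zhang and Frazier (2021). These results allow waiting projects to evolve, but they are not uniform in the rewards and the horizon.

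Constant-factor guarantees are known for finite horizons and nonnegative rewards. Farias and Madan (2011) assume decreasing returns, and Guha and Munagala (2013) treat Bayesian bandits; see Guha (2026) for recent results on budgeted models. Gupta et al. (2011) and Ma (2018) round time-indexed linear programs for general projects on one server. We borrow from them the idea of executing stretches of a relaxed solution that carry their own time labels. Cygan et al. (2013) treat one-period jobs with geometric lifetimes. To our knowledge, the exact gap of the time-indexed relaxation for discounted superprocesses on $C$ servers has not been determined before.

**Commitment and the correlation gap**

Chawla et al. (2024) call the loss from fixing local plans the commitment gap. In their model, processes are explored without discounting or a capacity limit, and a feasible set is selected once. Building on Bowers et al. (2025), Chawla et al. (2025) bound this loss through the correlation gap of the selection constraint. Theirs is the closest earlier result. For the selection of $C$ items, the correlation gap gives the constant $1-C^Ce^{-C}/C!$ (Yan, 2011), which also occurs for recharging bandits (Papadigenopoulos et al., 2022).

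In our model, resources are occupied for random durations and then reused. The Poisson comparison in Lemma 5.5 is standard, and expressing rewards through index levels goes back to Whittle (1980) and Weber (1992). The new ingredients are the index of section 4.2 and the workload comparison that it permits.

## 3 The model

Projects $b=1,\dots,M$ share $C\in\mathbb N$ resource units in each period $t=0,1,\dots$. Rewards are discounted by $\beta\in(0,1)$. We omit the project label where no confusion arises.

**Stable projects**

Each project has a countable state space and a known initial state. In state $s$ there is a passive action $a_W$ and a finite, possibly empty, set of active actions. An active action $a$ earns $r(s,a)\in[-R,R]$, consumes $c(s,a)\in\{1,\dots,\bar c\}$ units, and causes a Markov transition to one of finitely many states. We assume $\bar c\le C$. The passive action has zero reward and consumption and leaves the state unchanged.

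Project $b$ is alive in period $t$ if $\zeta_b>t$, where $\mathbb P(\zeta_b>t)=(1-\varpi_b)^t$ and $\varpi_b\in[0,1)$. Only living projects can be activated. Lifetimes and transitions are independent. The decision-maker observes the states and which projects are alive. We put $\rho_b=\beta(1-\varpi_b)$ and denote the optimal expected discounted reward by $V^*$.

A pair $(s',a')$ *can follow* $(s,a)$ if $s'$ can be reached, in any number of steps, after $a$ has been executed in $s$. The *escalation factor* is the least $\sigma\ge1$ such that, in every project,

$$c(s',a')\le\sigma\,c(s,a)$$

whenever an active pair $(s',a')$ can follow an active pair $(s,a)$. Thus $\sigma=1$ means that a project's requirement never grows from one activation to a later one.

**Wait, test and intervene**

In Sieb (2012), a project has finitely many hidden stages. A test has a stage-independent reward, may change the stage, and yields one of finitely many observations. An intervention has a stage-dependent reward and ends the project. Under his stability assumption, waiting leaves the belief about a living project unchanged. Without waiting costs, this is a special case of our model in which the states are beliefs. If tests use $c_T$ units and interventions use $c_I$ units, then

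$$\bar c=\max\{c_T,c_I\},\qquad \sigma\le\max\{1,c_I/c_T\}.\tag{1}$$

**Two-step policies**

An *operational plan* maps the sequence of states that a project has visited through its activations to its next active action, or to $a_W$ if it is to be abandoned. A *two-step policy* fixes one plan for each project, possibly at random, before period 0. In each period it chooses, within the capacity, which living projects execute their planned action. This choice may use all available information. We denote the supremum of the values of these policies by $V^{TS}$. For upper bounds on $V^{TS}$ it suffices to consider deterministic plans, since we can condition on the initial randomization.

**The relaxation**

Let each project run on its own, without perishing, under a randomized and possibly history-dependent policy. Write $(s^b_t,a^b_t)$ for its state and action, and set

$$W=\sum_b\sum_{t\ge0}\rho_b^t\,\mathbb E\,r^b(s^b_t,a^b_t),\qquad \ell_t=\sum_b(1-\varpi_b)^t\,\mathbb E\,c^b(s^b_t,a^b_t).$$

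The value $U$ of the *time-indexed relaxation* is the supremum of $W$ subject to $\ell_t\le C$ for all $t$.

**Lemma 3.1.** *It holds that $V^{TS}\le V^*\le U$.*

*Proof.* The first inequality is clear. Given a feasible policy, let project $b$ follow it while simulating the other projects and never perishing itself. Up to period $t$, this reproduces the law of the original process conditional on $\zeta_b>t$. Hence $W$ is the value of the original policy and $\ell_t$ is its expected consumption in period $t$. □

## 4 Optimization

We first construct the plans and then the allocation rule. Throughout this section we make the following assumption, which is removed in Theorem 5.1.

**(A)** The escalation factor is $\sigma=1$.

### 4.1 Operational planning

Fix $T\in\mathbb N$ and $\eta>0$. Over all single-project policies, we maximize

$$\Phi=W-\frac1{2\eta}\sum_{t<T}\beta^t\big((\ell_t-C)^+\big)^2 .$$

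From now on, $W$ and $\ell_t$ refer to the maximizer in the next lemma. We define the prices $\nu_t=(\ell_t-C)^+/\eta$ for $t<T$ and $\nu_t=0$ for $t\ge T$.

**Lemma 4.1.** *The maximum is attained by randomized Markov policies $\pi^1,\dots,\pi^M$, and $W\ge U$. Among all policies of project $b$, the policy $\pi^b$ maximizes*

$$G^b=\mathbb E\sum_{t\ge0}\rho_b^t\big(r(s_t,a_t)-\nu_t\,c(s_t,a_t)\big).$$

*Proof.* From period $T$ on, it is optimal to follow an optimal stationary policy of the unconstrained project. Only finitely many states can be reached before then. It remains to maximize a continuous concave function of the probabilities $\mathbb P(s^b_t=s,a^b_t=a)$, $t<T$, over the polytope given by the flow equations. Every point of this polytope is realized by randomized Markov policies.

Feasible solutions of the relaxation carry no penalty, so $W\ge\Phi\ge U$. Finally, let project $b$ follow another policy $\pi'$ with probability $\delta$, and $\pi^b$ otherwise. The right derivative of $\Phi$ at $\delta=0$ equals $G^b(\pi')-G^b(\pi^b)$, and it cannot be positive. □

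We call the trajectory generated by $\pi^b$ the *planned trajectory* of project $b$. A *session* is a maximal, possibly infinite, interval of consecutive periods in which this trajectory is active. A session that starts in period $t$ with $(s_t,a_t)=(s,a)$ has *type* $j=(b,t,s,a)$. Let $p_j$ be the probability that such a session occurs. We only consider types with $p_j>0$, of which there are finitely many for each $t$. By the Markov property, the type determines the law of the session given the past. We write $\mathbb E_j$ for the corresponding expectation.

Let $r_u$ and $c_u$, $u\ge0$, be the reward and consumption $u$ periods after the start of the session. Both are set to zero once this session has ended. The type determines $c_0$. We put

$$w_j=\mathbb E_j\sum_{u\ge0}\rho_b^ur_u,\qquad d_u=c_{u-1}-c_u\quad(u\ge1).$$

By (A), the number $d_u$ of released units is nonnegative.

**Lemma 4.2.** *Every type $j$ that starts in period $t$ satisfies*

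$$(1-\rho)w_j+\mathbb E_j\sum_{u\ge1}\rho^ud_u\,\nu_{t+u}\ \ge\ c_0\,\nu_t\tag{2}$$

*and, if $t\ge1$,*

$$(1-\rho)w_j+\mathbb E_j\sum_{u\ge1}\rho^ud_u\,\nu_{t+u-1}\ \le\ c_0\,\nu_{t-1}.\tag{3}$$

*Proof.* We modify $\pi^b$ by executing the session of type $j$, whenever it occurs, one period later. All other sessions keep their dates. This is possible because a finite session is followed by a passive period, so its last outcome is still known when the next session is due.

If $t\ge1$, we can also execute the session one period earlier. Period $t-1$ is passive, so $s_t=s_{t-1}$ is already known and $a_t$ can be drawn in period $t-1$. After the session, the project waits for one additional period.

Both modifications are admissible policies. If the session is started in period $v$, it contributes $p_j\rho^vg(v)$ to $G^b$, where

$$g(v)=w_j-\mathbb E_j\sum_{u\ge0}\rho^uc_u\,\nu_{v+u}.$$

Lemma 4.1 gives $g(t)\ge\rho g(t+1)$ and $g(t-1)\le\rho g(t)$. The claims follow from

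$$g(v)-\rho g(v+1)=(1-\rho)w_j-c_0\nu_v+\mathbb E_j\sum_{u\ge1}\rho^ud_u\,\nu_{v+u}.\qquad\square$$

**Lemma 4.3.** *Assume (A). Then $\nu_{t-1}\ge\nu_t$ for all $t\ge1$.*

*Proof.* The claim is clear for $t\ge T$. Suppose it fails, and take the largest $t$ with $\nu_t>\nu_{t-1}$. Then $\ell_t>\ell_{t-1}$. Neither the consumption within a session nor the survival probability can grow, so some type $j$ starts in period $t$. Subtracting (2) from (3) yields

$$c_0(\nu_{t-1}-\nu_t)\ge\mathbb E_j\sum_{u\ge1}\rho^ud_u(\nu_{t+u-1}-\nu_{t+u})\ge0,$$

which is a contradiction. □

### 4.2 Capacity allocation

**Allocation indices**

We define an index $J_j$ for each type and a probability distribution $\mu_t$, with mean $\bar J_t$, for each period. For $t>T$, inequalities (2) and (3) give $w_j=0$. In this case we put $J_j=0$ and let $\mu_t$ be the point mass at 0. For $t=T,T-1,\dots,0$, the index of a type $j$ starting in period $t$ is

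$$J_j=\frac1{c_0}\Big((1-\rho)w_j+\mathbb E_j\sum_{u\ge1}\rho^ud_u\,\bar J_{t+u}\Big).\tag{4}$$

We let $\mu_t$ be the distribution of $J_j$ when a type starting in period $t$ is drawn with probability proportional to $(1-\varpi_b)^tp_jc_0$. If there is no such type, $\mu_t$ is the point mass at $\nu_t$. Equation (4) also holds for $t>T$.

The index is a reward rate per resource unit. Each unit that the session releases is credited with the average index of the sessions planned to start at that moment.

**Lemma 4.4.** *Assume (A), and put $\nu_{-1}=\infty$ and $K=R/(1-\beta)$. Every type $j$ that starts in period $t$ satisfies*

$$\nu_t\le J_j\le\min\{\nu_{t-1},K\},$$

*and $\mu_t$ is supported on $[\nu_t,\nu_{t-1}]$. Furthermore, $\ell_t\le C+\eta K$ for $t<T$.*

*Proof.* We use backward induction, the case $t>T$ being clear. If $\nu_{t+u}\le\bar J_{t+u}\le\nu_{t+u-1}$ for all $u\ge1$, then (2), (3) and $d_u\ge0$ give $\nu_t\le J_j\le\nu_{t-1}$. Together with Lemma 4.3, this proves the claim on $\mu_t$.

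Next, we have $(1-\rho)w_j\le R$, $\sum_{u\ge1}\rho^ud_u\le\beta c_0$ and $0\le\bar J_{t+u}\le\nu_t\le J_j$. Hence (4) gives $J_j\le R+\beta J_j$, that is, $J_j\le K$. If $\nu_0>0$, some type starts in period 0, so $\nu_0\le K$. Therefore $\ell_t\le C+\eta\nu_t\le C+\eta K$ for $t<T$. □

**Index-based allocation rule**

Each project works through the sessions of its planned trajectory in order, possibly with delay. In period $t$, the capacity is allocated as follows.

i) Every living project with a session in progress continues that session.

ii) Any other living project is *ready* if its next session has a planned start of at most $t$. The ready projects are listed by decreasing index of that session, with ties broken by their labels.

iii) They are admitted in this order until the list ends or the next project does not fit.

Step i) is feasible by (A). A session is therefore interrupted only if its project perishes.

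This is a two-step policy. Once the random numbers used by $\pi^b$ are fixed, the states visited by project $b$ determine its next active action and the planned date of that action. Passive steps of the planned trajectory need no transition and can be generated at any time. For the same reason, we may regard the planned trajectories as sampled in advance, independently of each other and of the lifetimes. We denote the value of the policy by $V^I$.

## 5 Performance results

We first bound $V^I$ from below. Afterwards, we construct instances that bound the performance of all two-step policies from above.

### 5.1 Guarantee for the index-based allocation rule

We keep assumption (A) up to Theorem 5.1. Fix a level $z\ge0$. A session is *high* if its index exceeds $z$, and *low* otherwise. Put

$$t^*=\min\{t\ge0:\nu_t\le z\},\qquad \theta_t=\mu_t\big((z,\infty)\big).$$

To a high session with planned start $t$, we assign the *workload*

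$$h_u=c_0-\sum_{n=1}^u\theta_{t+n}\,d_n,\qquad u\ge0.$$

The workload is an accounting device. It may remain positive after the session has ended.

**Lemma 5.1.** *The following statements hold.*

*i) Sessions planned to start before $t^*$ are high, and those planned to start after $t^*$ are low. Moreover, $\theta_t=1$ for $t<t^*$ and $\theta_t=0$ for $t>t^*$.*

*ii) The workload $h_u$ is decreasing in $u$, and $c_u\le h_u\le c_0$.*

*iii) A session that precedes a high session of the same project is high and satisfies $h_u=c_u$ for all $u$.*

*Proof.* Part i) follows from Lemmas 4.3 and 4.4. Part ii) follows from $d_n\ge0$ and $0\le\theta_{t+n}\le1$. For iii), let the earlier session have planned start $t$ and length $\tau$. The later session is planned to start after $t+\tau$ and no later than $t^*$, so $t+\tau<t^*$. Hence $\theta_{t+n}=1$ for $n\le\tau$, while $d_n=0$ for $n>\tau$. □

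For a session $i$, let $t_i$ be its planned start and $v_i\ge t_i$ its actual start, with $v_i=\infty$ if it never starts. The planned and the actual total workload are

$$X_t(z)=\sum_b\mathbf 1_{\{\zeta_b>t\}}\sum_{i:\,t_i\le t}h^i_{t-t_i},\qquad Y_t(z)=\sum_b\mathbf 1_{\{\zeta_b>t\}}\sum_{i:\,v_i\le t}h^i_{t-v_i},$$

where the inner sums run over the high sessions of project $b$. The index was chosen so that these workloads account exactly for the rewards.

**Lemma 5.2.** *It holds that*

$$W=\int_0^K\sum_{t\ge0}\beta^t\,\mathbb EX_t(z)\,dz,\qquad V^I=\int_0^K\sum_{t\ge0}\beta^t\,\mathbb EY_t(z)\,dz.$$

*Proof.* Consider a type $j$ with planned start $t$. For $z<J_j$ we have

$$(1-\rho)\sum_{u\ge0}\rho^uh_u=c_0-\sum_{n\ge1}\rho^nd_n\,\theta_{t+n}.$$

For $n\ge1$, the distribution $\mu_{t+n}$ is supported on $[0,\nu_t]\subseteq[0,J_j]$. The integral of $\theta_{t+n}$ over $z\in[0,J_j)$ therefore equals $\bar J_{t+n}$. By (4),

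$$\int_0^{J_j}\mathbb E_j\sum_{u\ge0}\rho^uh_u\,dz=w_j.\tag{5}$$

Let $A_{j,v}$ be the event that a session of type $j$ actually starts in period $v$. This event is determined by the other projects, by the planned trajectory of project $b$ up to $(s_t,a_t)$, and by the event $\{\zeta_b>v\}$. Given $A_{j,v}$, the session thus has its original law, and the remaining lifetime is independent of it and geometric. With $\alpha_j=\sum_v\beta^v\,\mathbb P(A_{j,v})$, we obtain

$$V^I=\sum_j\alpha_jw_j,\qquad \sum_{t\ge0}\beta^t\,\mathbb EY_t(z)=\sum_{j:\,J_j>z}\alpha_j\,\mathbb E_j\sum_{u\ge0}\rho_b^uh_u.$$

The rearrangements are valid because rewards are bounded and workloads are nonnegative. Integrating over $z$ and using (5) proves the formula for $V^I$. The same argument, with planned instead of actual starts, proves the formula for $W$. □

**Lemma 5.3.** *$X_t(z)$ is a sum of $M$ independent random variables with values in $[0,\bar c]$. For $t<T$, its mean is at most $C+\eta K$.*

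*Proof.* By Lemma 5.1 iii), a project contributes only through the last high session planned to start by period $t$. This gives the range. Independence holds because $X_t$ does not involve the allocation rule.

For $t<t^*$, workload and consumption agree, so $\mathbb EX_t=\ell_t$. Now consider period $t^*$. A session planned to start earlier contributes $1-\theta_{t^*}$ times its planned consumption in period $t^*-1$, plus $\theta_{t^*}$ times its planned consumption in period $t^*$. Among the sessions planned to start in period $t^*$, the high ones carry the fraction $\theta_{t^*}$ of the expected consumption of living projects, by the definition of $\mu_{t^*}$. Since survival probabilities decrease,

$$\mathbb EX_{t^*}\le(1-\theta_{t^*})\,\ell_{t^*-1}+\theta_{t^*}\,\ell_{t^*},$$

where $\ell_{-1}=0$. After $t^*$, no high session is planned to start and all planned workloads are constant. Hence $X_t\le X_{t^*}$ for $t>t^*$. Lemma 4.4 completes the proof. □

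The next lemma compares the two workloads on every sample path.

**Lemma 5.4.** *For all $t$ and $z$, it holds that $Y_t(z)\ge\min\{X_t(z),\,C-\bar c+1\}$.*

*Proof.* Call a project *blocked* if it is ready for a high session but is not admitted.

*Case 1: no project is blocked in period $t$.* Consider a living project that contributes to $X_t$ through session $i$. If $v_i\le t$, it contributes at least $h^i_{t-v_i}\ge h^i_{t-t_i}$ to $Y_t$. If $v_i>t$, then it is executing an earlier session in period $t$, since it would otherwise be blocked. That session is high. Its workload is at least its current consumption, which by (A) is at least $c^i_0\ge h^i_{t-t_i}$. Summing over the projects gives $Y_t\ge X_t$.

*Case 2: some project is blocked in period $t$.* Then admission has stopped at a project that does not fit, so at least $C-\bar c+1$ units are in use. By Lemma 5.1 ii), it suffices to show that all of them are used by high sessions.

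Suppose that a low session started in some period $v\le t$. By Lemma 5.1 i), we have $v\ge t^*$, so every high session has a planned start of at most $v$. For $n\ge v$, let $H_n$ be the set of projects that are alive and have an unfinished or unstarted high session at the beginning of period $n$. By Lemma 5.1 iii), each of them is either within a high session or ready for one. As a low session was admitted in period $v$, all members of $H_v$ are active in that period.

Assume that all members of $H_n$ are active in period $n$. Consider the members of $H_{n+1}\subseteq H_n$ together with the projects that continue a low session in period $n+1$. All of them were active in period $n$, and by (A) none of them now needs more units. They therefore fit together. Since the ready members of $H_{n+1}$ head the list, all members of $H_{n+1}$ are active in period $n+1$. By induction, no project is blocked in period $t$, which is a contradiction. □

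We now define

$$\gamma(C,\bar c)=\frac1C\,\mathbb E\min\{\bar c\,\Pi_{C/\bar c},\ C-\bar c+1\}.$$

The identity $\mathbb E(C-\Pi_C)^+=C\,\mathbb P(\Pi_C=C)$ and the central limit theorem give

$$\gamma(C,1)=1-\frac{C^Ce^{-C}}{C!},\qquad 1-\gamma(C,\bar c)\sim\sqrt{\frac{\bar c}{2\pi C}}\quad\text{as }C/\bar c\to\infty.\tag{6}$$

**Lemma 5.5.** *Let $X$ be a finite sum of independent random variables with values in $[0,\bar c]$, and let $C'\ge\max\{C,\mathbb EX\}$. Then*

$$\mathbb E\min\{X,\,C-\bar c+1\}\ge\gamma(C,\bar c)\,\frac C{C'}\,\mathbb EX.$$

*Proof.* A concave function lies above the line through its values at 0 and 1 on $[0,1]$, and below that line at the nonnegative integers. Replacing a $[0,1]$-valued variable by a Poisson variable with the same mean thus decreases the expectation of a concave function. We apply this to the summands of $X/\bar c$, one at a time. It follows that the left-hand side is at least $f(\mathbb EX)$, where

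$$f(m)=\mathbb E\min\{\bar c\,\Pi_{m/\bar c},\ C-\bar c+1\}.$$

The function $f$ is increasing and $f(0)=0$. It is concave, because its second derivative is a positive multiple of an expected second difference of a concave function. Hence $f(\mathbb EX)\ge f(C')\,\mathbb EX/C'\ge f(C)\,\mathbb EX/C'$. □

We can now prove the guarantee, without assumption (A).

**Theorem 5.1.** *Consider any instance of the model of section 3, with escalation factor $\sigma$. For every $\varepsilon>0$, there is a two-step policy with an index-based allocation rule whose value is at least $\gamma(C,\bar c)\,U/\sigma-\varepsilon$. In particular,*

$$V^{TS}\ \ge\ \frac{\gamma(C,\bar c)}\sigma\,U\ \ge\ \frac{\gamma(C,\bar c)}\sigma\,V^*.$$

*Proof.* First let $\sigma=1$. For $t<T$, Lemmas 5.3 to 5.5 give

$$\mathbb EY_t(z)\ge\gamma(C,\bar c)\,\frac C{C+\eta K}\,\mathbb EX_t(z).$$

For $t\ge T$, we use $Y_t\ge0$ and $X_t\le M\bar c$. Lemma 5.2 and $W\ge U$ then yield

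$$V^I\ge\gamma(C,\bar c)\,\frac C{C+\eta K}\Big(U-\frac{KM\bar c\,\beta^T}{1-\beta}\Big).\tag{7}$$

It remains to choose $\eta$ small and $T$ large.

For general $\sigma$, we let an active pair $(s,a)$ reserve $\hat c(s,a)$ units, where $\hat c(s,a)$ is the largest consumption of $(s,a)$ and of all pairs that can follow it. Then $c\le\hat c\le\min\{\sigma c,\bar c\}$, and $\hat c$ satisfies (A). Every policy that is feasible for $\hat c$ is feasible for $c$. Take a feasible solution of the original relaxation, and let each project follow it with probability $1/\sigma$ and stay passive otherwise. This is feasible for the relaxation with $\hat c$, whose value is therefore at least $U/\sigma$. We apply the first part to $\hat c$. □

The construction never uses the joint state space. By (7), a horizon $T$ of order $(1-\beta)^{-1}\log\big(KM\bar c/((1-\beta)\varepsilon)\big)$ is sufficient. For finite state spaces, maximizing $\Phi$ is a convex quadratic program with $O(T)$ variables per state-action pair of a project.

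Because rewards may be negative, bounded waiting costs $k(s)$ that depend only on the state can also be included. Replace $r(s,a)$ by $r(s,a)+\big(k(s)-\rho\,\mathbb E[k(s')\mid s,a]\big)/(1-\rho)$, where $s'$ is the next state, and drop the waiting costs (cf. Varaiya et al., 1985). By telescoping, the new value of a policy is its gain over never acting. Theorem 5.1 applies to this gain.

### 5.2 The price of two-step optimization

Fix $c_T$, $c_I$ and $C\ge\max\{c_T,c_I\}$. Let $\Gamma(C)$ be the infimum of $V^{TS}/V^*$ over all wait, test and intervene instances of section 3 with these parameters and $V^*>0$.

In the examples below, the projects are identical, do not perish, and start in stage 0. Waiting changes and reveals nothing, and a test reveals the new stage. The intervention reward increases with the stage. Under a test, every successor of a higher stage is at least as high as every successor of a lower stage. The kernels are therefore totally positive of order two, and the examples also satisfy the monotonicity assumptions of Sieb (2012).

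**Tests that need at least as much as interventions**

Let $c_T\ge c_I$ and $k=\lfloor C/c_T\rfloor$. Choose $L\ge2$, $q\in(0,1)$ and $\kappa\in[0,1]$. The nonterminal stages are $0,\dots,L+1$, and a test costs 3. In stage 0, a test leads to stage 2 with probability $q$ (a *success*) and to stage 1 otherwise. In stage $i\ge1$, it leads to $\min\{i+1,L+1\}$.

The intervention earns 0 in stage 0, $r'$ in stages $1,\dots,L$, and $r''$ in stage $L+1$. With $P(n,r)=-3\sum_{u<n}\beta^u+\beta^nr$, these rewards are defined by

$$P(1,r')=\kappa,\qquad P(L,r'')=\kappa+1.$$

Since $P(n+1,r)=-3+\beta P(n,r)$, we have

$$P(n,r')\le-1\ \text{ for }n>1,\qquad P(n,r'')\le-1\ \text{ for }n>L.\tag{8}$$

In particular, $0<r'<r''$. The *short path* consists of one test and the intervention. The *long path* consists of a success, $L-1$ further tests and the intervention. A project that is never tested earns 0.

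**Lemma 5.6.** *Under any policy, the discounted reward of a project first tested in period $v$ is at most $\kappa\beta^v$ if it completes the short path, at most $(\kappa+1)\beta^v$ if it completes the long path, and at most $-\beta^v$ otherwise. All but at most $k$ of the projects that complete the long path earn at most $-\beta^v+\varepsilon_L$, where $0\le\varepsilon_L\to0$ as $L\to\infty$ for fixed $\beta$.*

*Proof.* Without an intervention, the project earns at most $-3\beta^v$. Otherwise, let its $n$ tests and the intervention take place in periods $v=v_0<\dots<v_n$. The factors $\beta^{v_u-u}$ decrease in $u$. By summation by parts, the reward is $\beta^v$ times a convex combination of the partial sums of the uninterrupted discounted rewards. The last partial sum is $P(n,r)$, where $r$ is the intervention reward, and the others are at most $-3$. The first claim follows from (8).

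Let $\Theta=L+\lfloor(L-1)/k\rfloor$. At most $k\Theta<(k+1)L$ tests take place before period $\Theta$, so at most $k$ projects complete the long path before then. A later completion earns at most $-3\beta^v+\varepsilon_L$, where

$$\varepsilon_L=\beta^\Theta r''\le\beta^{\Theta-L}\big(2+3/(1-\beta)\big).\qquad\square$$

Below, $\Xi_n$ denotes a binomial variable with parameters $n$ and $q$.

**Proposition 5.1.** *Let $c_T=c_I=1$. Then the infimum of $V^*/U$ over these examples is at most $\gamma(C,1)$.*

*Proof.* Take $\kappa=0$ and $q=(C-\delta)/M$, where $\delta\in(0,1)$ and $M>C$. Lemma 5.6 gives $V^*\le\mathbb E\min\{\Xi_M,C\}+M\varepsilon_L$.

In the relaxation, start each project in a period drawn uniformly from the first $H=\lceil2M/\delta\rceil$ periods. Follow the long path after a success and the short path otherwise. Then $\ell_t\le M(q+2/H)\le C$, so $U\ge\beta^H(C-\delta)$. Let $L\to\infty$, $\beta\to1$, $M\to\infty$ and $\delta\to0$, in this order. □

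**Proposition 5.2.** *Let $c_T\ge c_I$. Then $\Gamma(C)\le1-(1+o(1))/\sqrt{2\pi k}$ as $k=\lfloor C/c_T\rfloor\to\infty$.*

*Proof.* Take $\kappa=q=m/M$, where $m=k+k^{2/3}$ and $M>m$.

We first bound $V^*$. During the first $2M$ periods, test the projects one after another and intervene immediately, except after the first $k$ successes. Then complete the long paths of the retained projects side by side. For every $L$, this shows

$$V^*\ge\beta^{2M}\big(3M+m+\mathbb E\min\{\Xi_M,k\}\big)-3M.\tag{9}$$

Now fix deterministic plans and any allocation rule. Suppose that $n$ plans start with a test and prescribe the long path after a success. Each of the other projects earns at most $q$. Order these $n$ projects by the periods $v_1\le\dots\le v_n\le\infty$ of their first tests, breaking ties by label. Let $\xi_i$ indicate a success of the $i$-th project, using a fresh Bernoulli variable if $v_i=\infty$. Then $\xi_i$ has mean $q$ and is independent of $(v_i,\xi_1,\dots,\xi_{i-1})$.

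The bound of Lemma 5.6 is largest if its $k$ exceptional projects are the first $k$ successes. The $n$ projects therefore earn at most $\sum_i\beta^{v_i}Z_i+M\varepsilon_L$, where

$$Z_i=\begin{cases}q+\xi_i&\text{if }\xi_1+\dots+\xi_{i-1}<k,\\ q(1-\xi_i)-\xi_i&\text{otherwise.}\end{cases}$$

The conditional mean of $Z_i$ is $2q$ in the first case and $-q^2$ in the second. Moreover, $q\sum_{i\le n}\mathbb P(\Xi_{i-1}<k)=\mathbb E\min\{\Xi_n,k\}$. The value of the policy is thus at most

$$q(M-n)+2\,\mathbb E\min\{\Xi_n,k\}+M\varepsilon_L=m+k-\mathbb E|\Xi_n-k|+M\varepsilon_L.\tag{10}$$

We let $L\to\infty$, then $\beta\to1$, and then $M\to\infty$. The variables $\Xi_n$ and $\Pi_{nq}$ can be coupled with mean distance at most $nq^2\le m^2/M$. Hence (9) and (10) yield

$$\Gamma(C)\le\frac{m+k-\inf_{y\ge0}\mathbb E|\Pi_y-k|}{m+k-\mathbb E(k-\Pi_m)^+}.$$

If $|y-k|\ge\sqrt k$, then $\mathbb E|\Pi_y-k|\ge\sqrt k$. For the remaining $y$, the central limit theorem and bounded second moments give $\mathbb E|\Pi_y-k|\ge(1+o(1))\sqrt{2k/\pi}$ uniformly, because a normal variable has the least mean distance from its mean. Finally, $(k-\Pi_m)^+\le(m-\Pi_m)^2/(4(m-k))$ gives $\mathbb E(k-\Pi_m)^+=O(k^{1/3})$. As $m+k\sim2k$, the claim follows. □

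**Interventions that need more than tests**

If $c_T<c_I$, tests that fit into the capacity can call for interventions that do not. An unrestricted policy can respond by testing some projects again until there is room. A fixed plan cannot make this response depend on the other projects.

**Proposition 5.3.** *Let $c_T<c_I\le C$, and put $k=\lfloor C/c_I\rfloor$ and $n=1+\lfloor(C-c_I)/c_T\rfloor$. Then $\Gamma(C)\le k/n$. This bound holds even if $\beta$ is fixed.*

*Proof.* Take $M=n$ projects with nonterminal stages $0,\dots,n+1$, and let $q\in(0,1)$. A test costs $D=n/((1-\beta)q^k)$. In stage 0, it leads to stage 1 with probability $q$ (a success) and otherwise leaves the stage unchanged. In stage $i\ge1$, it leads to $\min\{i+1,n+1\}$. The intervention rewards are

$$r(0)=0,\quad r(1)=\frac{D+1}{\beta q},\quad r(2)=\frac1\beta\Big(D+\frac D{\beta q}\Big),\quad r(i+1)=\frac{D+r(i)}\beta\ \ (2\le i\le n).$$

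They are increasing because $Dq\ge1$.

Define the *net reward* of an action as its reward, plus $\beta$ times the expected value of $r$ at the next stage, minus $r$ at the current stage. Here $r=0$ after the intervention. Since $r(0)=0$, telescoping shows that rewards and net rewards give every policy the same value. With $Q=n/(\beta q^{k+1})\le(1-\beta)r(1)$, the net rewards are as follows.

| Stage | Wait | Test | Intervene |
|---|---|---|---|
| $0$ | $0$ | $1$ | $0$ |
| $1$ | $\le-Q$ | $-1/(\beta q)$ | $0$ |
| $2,\dots,n$ | $\le-Q$ | $0$ | $0$ |
| $n+1$ | $\le-Q$ | $\le0$ | $0$ |

Fix deterministic plans. To period $t$ we charge the net rewards of its tests in stage 0, and $\beta$ times the net rewards in period $t+1$ of the projects for which these tests succeed. All uncharged net rewards are nonpositive.

Call a test in stage 0 *eager* if the plan prescribes the intervention directly after a success of this test. A test that is not eager has an expected charge of at most $1-\beta q/(\beta q)=0$, since $Q\ge1/(\beta q)$. If a period contains at most $k$ eager tests, their charge is at most $k$. If it contains more, then at least $k+1$ of them succeed with probability at least $q^{k+1}$. One of these projects must then wait, so the expected charge of the eager tests is at most $n-\beta q^{k+1}Q=0$. Hence $V^{TS}\le k/(1-\beta)$.

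An unrestricted policy can test all $n$ projects until the first period with a success. It then abandons the projects in stage 0 and intervenes on one successful project per period, while testing the other successful ones. This is feasible because $c_I+(n-1)c_T\le C$. Each period of the search has an expected charge of

$$n-\mathbb E(\Xi_n-1)^+/q\ \ge\ n-n^2q,$$

and all uncharged net rewards are zero. Therefore

$$V^*\ge\frac{n-n^2q}{1-\beta(1-q)^n},$$

which tends to $n/(1-\beta)$ as $q\to0$. □

We can now combine the lower and upper bounds.

**Theorem 5.2.** *For stable projects without waiting costs, as defined in section 3, the following statements hold.*

*i) For every $C$, over all instances with $U>0$ in which each active action uses one unit,*

$$\inf\frac{V^{TS}}U=\inf\frac{V^*}U=1-\frac{C^Ce^{-C}}{C!}.$$

*ii) For wait, test and intervene projects with fixed $c_T\ge c_I$,*

$$1-\Gamma(C)\sim\sqrt{\frac{c_T}{2\pi C}}\qquad\text{as }C\to\infty.$$

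*iii) For wait, test and intervene projects with fixed $c_T<c_I$ and every $C\ge c_I$,*

$$\frac{c_T}{c_I}\,\gamma(C,c_I)\ \le\ \Gamma(C)\ \le\ \frac{\lfloor C/c_I\rfloor}{1+\lfloor(C-c_I)/c_T\rfloor}.$$

*In particular, $\lim_{C\to\infty}\Gamma(C)=\min\{1,c_T/c_I\}$.*

*Proof.* The lower bounds on the ratios follow from Lemma 3.1, Theorem 5.1, (1) and (6). The upper bounds are Propositions 5.1, 5.2 and 5.3. □

The test cost in Proposition 5.3 grows exponentially with $C/c_I$. A standard argument shows that some exponential scale is unavoidable. Let each project follow a nearly optimal solution of the relaxation with probability $1-\delta$ and stay passive otherwise. Stop all projects at the first excess of capacity. This is a two-step policy, and Chernoff's bound with a union bound over the periods gives

$$V^{TS}\ge(1-\delta)U-\frac{MR}{(1-\beta)^2}\exp\Big(-\frac{\delta^2C}{2\bar c}\Big).$$

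For fixed $\bar c$, a constant relative loss at large capacity thus requires $MR/((1-\beta)^2U)$ to be exponentially large in $C$.

## 6 Conclusion

For stable projects without waiting costs, separating the operational decision from the allocation decision has a bounded price. With unit consumption, fixed plans and an index rule approach the best guarantee that any policy has against the time-indexed relaxation, at every capacity. This holds with costly actions and with different rates of perishing.

For wait, test and intervene projects at large capacity, the worst case depends on which action needs more of the resource. If tests need at least as much as interventions, the relative loss vanishes like $\sqrt{c_T/(2\pi C)}$. Otherwise, it tends to $1-c_T/c_I$. We have not determined $\Gamma(C)$ exactly at a fixed capacity, and our proof does not cover costs that grow with the time a project has waited.
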